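# Learning Decision Lists of Length $k$ from poly$(k,\log n)$ Equivalence Queries in Time $2^{O(k^{\epsilon}\log^2 n)}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every constant $\epsilon>0$ we give a deterministic algorithm that exactly learns decision lists of length $k$, and decision trees of size $k$, over $n$ variables in time $2^{O(k^\epsilon\log^2 n)}$. It asks only equivalence queries, and their number is a polynomial in $k$ and $\log n$ whose degree depends on $\epsilon$. In particular, polynomial size decision trees are PAC-learnable under any distribution from polynomially many examples in time $2^{O(n^\epsilon)}$. The earlier algorithm of Klivans and Servedio uses $2^{\tilde O(k^{1/3})}\log n$ queries and time $n^{\tilde O(k^{1/3})}$.

## 1 Introduction

A long-standing question of Blum [Bl90], also raised in [BHL95, V99], is whether decision lists of length $k$ over $n$ variables can be learned efficiently from poly$(k,\log n)$ counterexamples. The halving algorithm needs only $O(k\log n)$ equivalence queries, but it takes time $n^{O(k)}$. The algorithm of [HSW90] is fast, but its number of queries grows polynomially with the number of tests that could appear in the list. This cost is inherited by the algorithms built on it, such as Blum's for decision trees [Bl92] and Bshouty's for DNF [Bs96]. Klivans and Servedio [KS06] obtained $2^{\tilde O(k^{1/3})}\log n$ queries in time $n^{\tilde O(k^{1/3})}$, and the exponent $1/3$ is optimal for their method. We know of no published algorithm with poly$(k,\log n)$ queries whose time is $n^{O(k^{1-\delta})}$ for a constant $\delta>0$.

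We show that for every constant $\epsilon>0$, poly$(k,\log n)$ queries suffice in time $n^{O(k^\epsilon\log n)}$. The degree of the polynomial is $2^{O(1/\epsilon)}$. Thus the number of queries drops from exponential in $k^{1/3}$ to polynomial in $k$. If $k\ge\log^{3+\delta}n$ and $\epsilon$ is small enough, the time is also smaller than in [KS06]. The time is not polynomial, so Blum's question in its original form remains open.

The same bounds hold for decision trees of size $k$. We also treat the class learned in [Bs96], decision lists of polynomial length whose tests are terms of any size. For every constant $\alpha>1/3$ we learn this class from $2^{\tilde O(n^{\alpha})}$ queries in subexponential time. The algorithm of [Bs96] is faster but asks $2^{\tilde O(\sqrt n)}$ queries.

Our algorithm does not represent the target over a fixed set of features. It uses *selectors*, which are rules that read the counterexamples without their labels and keep some of them. The main step constructs a small family of selectors, one of which keeps a long subsequence on which the target list is shorter by a factor of $k^{\epsilon}$. After about $1/\epsilon$ such steps the target is constant on what is kept. A weighted vote among the selectors then bounds the number of counterexamples.

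Several ingredients are borrowed. The multiplicative promotion of a light set of attributes follows Winnow [L88] and Clarkson [C95]. The vote is a vote among specialists [FSSW97], and experts that simulate an online procedure with a short advice string appear in [BPS09].

Section 2 contains the definitions and the earlier bounds. Section 3 constructs the selectors and derives the results for decision lists and trees. Section 4 deals with terms of any size.

## 2 Preliminaries

Here we fix the model and the classes, and recall what was known about them. Logarithms are to base 2, and $n\ge2$.

### 2.1 The Learning Model

The target $f:\{0,1\}^n\to\{0,1\}$ belongs to a class $C$ that the learner knows. In an *equivalence query* the learner proposes a hypothesis $h$. If $h\equiv f$ it has finished. Otherwise it receives an arbitrary *counterexample*, a point $x$ with $h(x)\ne f(x)$. As in [Bs96], a time bound also bounds the length of each hypothesis and the time to evaluate it. Hypotheses need not belong to $C$.

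An algorithm with $Q$ queries gives an online algorithm with at most $Q$ mistakes [L88]. It also gives a PAC algorithm, for any distribution, with error $\eta$ and failure probability $\delta$ that uses $O((Q/\eta)\log(Q/\delta))$ examples [A88].

A *selector* $\sigma$ is a deterministic procedure that reads a sequence $S=(x_1,x_2,\ldots)$ of points and decides whether to keep $x_t$ after seeing only $x_1,\ldots,x_t$. We write $\sigma(S)$ for the subsequence it keeps. Points may repeat, and they are always counted with multiplicity. Feeding the output of one selector into another gives a selector.

### 2.2 Classes of Boolean Functions

Let $A$ be a known set of $N\ge n$ boolean functions on $\{0,1\}^n$, called *attributes*. Each is computable in polynomial time, and one of them is the constant 1. An *$A$-decision list of length $k$* [R87] has the form
$$((a_1,b_1),\ldots,(a_k,b_k),b_{k+1}),\qquad a_i\in A,\quad b_i\in\{0,1\}.$$
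We put $a_{k+1}=1$. The value of the list at $x$ is $b_i$ for the least $i$ with $a_i(x)=1$. Repeated attributes can be deleted, so length $N$ always suffices.

A *term* is a conjunction of literals. When $A$ is the set of terms with at most $w$ literals we speak of a *$w$-decision list*, and then $N\le(2n+1)^w$. A *decision list* without qualification is a 1-decision list. The *size* of a decision tree is its number of leaves.

For a sequence $S$, let $\mathrm{len}_f(S)$ be the least length of an $A$-decision list that agrees with $f$ on all points of $S$. Thus $\mathrm{len}_f(S)=0$ exactly when $f$ is constant on $S$.

### 2.3 Previous Results

The class of $A$-decision lists is learnable with poly$(N)$ queries and time [HSW90]. Blum [Bl92] showed that every decision tree of size $k$ is equivalent to a $\lfloor\log k\rfloor$-decision list of length at most $k$. We use this fact below. Together the two results learn decision trees with $n^{O(\log k)}$ queries and time, which matches the PAC bound of [EH89].

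Bshouty [Bs96] showed that an $n$-decision list of polynomial length is an $\tilde O(\sqrt n)$-decision list, and so is learnable with $2^{\tilde O(\sqrt n)}$ queries and time. For DNF, which is a special case, the exponent was lowered to $1/3$ in [KS04].

Winnow [L88] learns decision lists of length $k$ with $2^{O(k)}\log n$ queries. The algorithms of [KS06], for both lists and trees, run Winnow on a polynomial threshold function of low degree and low weight. See [STT12, PP22] for refinements. This method is limited by lower bounds. For some list of length $k$, every such representation of degree $d$ has weight $2^{\Omega(k/d^2)}$ [Be94] and weight $2^{\Omega(\sqrt{k/d})}$ [STT12]. In particular, weight poly$(k)$ requires degree $k^{1-o(1)}$.

## 3 Selectors for Decision Lists

The results of this section rest on one lemma.

**Lemma 1:** Let $k,L,\theta\ge1$ and $K\ge2$ be integers, and put
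$$r=\lfloor k^{1/L}\rfloor+1,\qquad R=r\left\lceil\frac{\log 3N}{\log K}\right\rceil,\qquad c=(k+2)KR^2 .$$
There is an explicit family of at most
$$H=\bigl(2(k+1)N\bigr)^{RL}$$
selectors with the following property. For every $A$-decision list $f$ of length at most $k$ and every sequence $S$ of at least $(c\theta)^{2^L}$ points, some selector in the family keeps exactly $\theta$ points of $S$, and $f$ is constant on them. Each selector runs in time polynomial in $N$, $(c\theta)^{2^L}$ and the number of points read.

The bound $H$ does not depend on $\theta$, so we may take $\theta$ larger than $\log 2H$. This is enough for learning.

**Lemma 2:** Let $\Sigma$ be a family of selectors. Suppose that for every $f\in C$ and every sequence of $Q$ points, some $\sigma\in\Sigma$ keeps more than $\log 2|\Sigma|$ points, and $f$ is constant on the points it keeps. Then $C$ is exactly learnable from at most $Q$ equivalence queries. The time is polynomial in $|\Sigma|$, $Q$ and the running time of the selectors.

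**Proof:** Give weight 1 to every pair $(\sigma,b)\in\Sigma\times\{0,1\}$. Every selector reads the sequence of counterexamples. Say that $(\sigma,b)$ *votes for $b$ at $x$* if $\sigma$ would keep $x$ as the next point. The hypothesis $h(x)$ is the value with the larger total weight of votes at $x$, and is 0 in case of a tie.

On a counterexample $x$, double the weights of the pairs that voted for $f(x)$, and set to zero the weights of those that voted for $h(x)$. The second group weighed at least as much as the first. Hence the total weight never exceeds $2|\Sigma|$.

Suppose that $Q$ counterexamples are received. Let $\sigma$ be the selector promised for this sequence, and let $b$ be the value of $f$ on the points it keeps. The weight of $(\sigma,b)$ was never set to zero, and it was doubled more than $\log 2|\Sigma|$ times. This is a contradiction. □

The two lemmas give the main theorem.

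**Theorem 1:** Let $2\le k\le N$, and let $L$ be an integer with $1\le L\le\log k$. There is a deterministic algorithm that exactly learns $A$-decision lists of length at most $k$ from
$$Q=(k\log N)^{O(2^L)}$$
equivalence queries in time
$$2^{O(k^{1/L}\log^2N)}\cdot Q^{O(1)} .$$
The implied constants do not depend on $k$, $N$ or $L$.

**Proof:** Apply Lemma 1 with $K=k$ and $\theta=\lfloor\log 2H\rfloor+1$. Since $k\le N$ we have $R=O(k^{1/L}\log N/\log k)$. Since $L\le\log k$ we get $\log H=O(k^{1/L}\log^2N)$. Therefore $c\theta=O(k^5\log^4N)$. Now apply Lemma 2 with $Q=(c\theta)^{2^L}$. □

**Theorem 2:** For every constant $0<\epsilon\le1$, decision lists of length $k\ge2$ and decision trees of size $k\ge2$ are exactly learnable from $(k\log n)^{2^{O(1/\epsilon)}}$ equivalence queries in time
$$2^{O(k^\epsilon\log^2n)} .$$

**Proof:** In both cases the target is a $\lfloor\log k\rfloor$-decision list of length at most $k$, so $\log N=O(\log k\log n)$. If $k>N$, replace the length bound by $N$. Apply Theorem 1 with $L=\min(\lceil2/\epsilon\rceil,\lfloor\log k\rfloor)$. Then $k^{1/L}\le\max(k^{\epsilon/2},4)$, and so $k^{1/L}\log^2k=O(k^\epsilon)$. □

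In particular, for every constant $\epsilon>0$, decision trees of size $n^{O(1)}$ are learnable from $n^{O(1)}$ queries or examples in time $2^{O(n^\epsilon)}$. Taking $L=\lfloor\sqrt{\log k}\rfloor$ instead gives $(k\log n)^{k^{o(1)}}$ queries in time $n^{k^{o(1)}\log n}$.

**Proof of Lemma 1:** We first define a filter. We then use it to shorten the list by a factor of $r$, and finally we repeat the shortening $L$ times.

*The filter.* Fix positive integers $\theta$ and $B$, and positive weights $\mu(a)$ for $a\in A$ with sum $W$. The filter $\Phi$ is the following selector. When it reads a point $x$, it calls an attribute *fresh* if that attribute was 1 on fewer than $\theta$ of the points read before $x$, whether kept or not. It discards $x$ if the fresh attributes that are 1 on $x$ have total weight more than $W/B$. Otherwise it keeps $x$.

Call an attribute *rare in $S$* if it is 1 on fewer than $\theta$ points of $S$. For every sequence $S$ the filter has two properties.

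(F1) It discards at most $\theta B$ points of $S$.

(F2) For every $x$ in $\Phi(S)$, the attributes that are rare in $S$ and are 1 on $x$ have total weight at most $W/B$.

To prove (F1), sum $\mu(a)$ over all pairs $(x,a)$ such that $a(x)=1$ and $a$ is fresh when $x$ is read. Each attribute occurs in at most $\theta$ pairs, so the sum is at most $\theta W$. Each discarded point contributes more than $W/B$. Property (F2) holds because a rare attribute is fresh at all times.

*Shortening the list.* The main step is the following.

**Claim:** For every $\theta\ge1$ there is a family of at most $(2(k+1)N)^R$ selectors with this property. If $S$ has $c\theta^2$ points and $\mathrm{len}_f(S)\le k$, then some $\sigma$ in the family keeps exactly $\theta$ points and satisfies
$$\mathrm{len}_f(\sigma(S))\le\mathrm{len}_f(S)/r .$$

Put $B=\theta KR$. Cut $S$ into $R$ consecutive *blocks* of $(k+2)\theta B$ points each. A selector in the family is specified by *advice*
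$$(j_1,e_1),\ldots,(j_R,e_R)\in\{0,\ldots,k\}\times A\qquad\text{and}\qquad t^*\in\{1,\ldots,R\}.$$
There are $R((k+1)N)^R\le(2(k+1)N)^R$ choices.

The selector starts with $\mu(a)=1$ for all $a\in A$. It handles block $t$ as follows, keeping the weights fixed until the block ends.

1. It passes the block through $j_t+1$ new copies of $\Phi$ in series. That is, $S_0$ is the block and $S_{j+1}=\Phi(S_j)$.
2. It lets $U_t$ consist of the first $\theta$ points of $S_{j_t+1}$ on which $e_t$ is 1, or of all such points if there are fewer.
3. When the block ends, it forms the set $P_t$ of all attributes that are rare in $S_{j_t}$ and are 1 on some point of $U_t$. It multiplies their weights by $K$.

The selector keeps the points of $U_{t^*}$ and no others. Membership in $U_t$ is decided when a point is read, so this is indeed a selector.

We first show that, for any advice,
$$\text{every attribute lies in at most } R/r \text{ of the sets } P_1,\ldots,P_R. \tag{1}$$
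Let $W$ be the total weight during block $t$. By (F2), the weight of $P_t$ is at most $\theta W/B=W/(KR)$. So step 3 multiplies the total weight by at most $1+1/R$, and the total stays below $3N$ throughout. An attribute that lies in $p$ of the sets ends with weight $K^p$. Hence $p\le\log 3N/\log K\le R/r$, which is (1). In particular, all weights are integers below $3N$.

We now choose the advice. Let $m=\mathrm{len}_f(S)$, and let $((a_1,b_1),\ldots,(a_m,b_m),b_{m+1})$ agree with $f$ on $S$, with $a_{m+1}=1$. Suppose that the advice for the blocks before $t$ has been chosen. This fixes the weights in block $t$, and so it fixes the sequences $S_0,S_1,\ldots,S_{k+1}$ obtained by filtering that block repeatedly. Put
$$I_j=\{\,l\le m : a_l\text{ is rare in }S_j\,\}.$$
Each $S_{j+1}$ is a subsequence of $S_j$, so $I_0\subseteq I_1\subseteq\cdots\subseteq I_{k+1}$. Since $m\le k$, there is a $j\le k$ with $I_j=I_{j+1}$. Let $i\le m+1$ be the least positive integer outside $I_j$. We choose
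$$j_t=j,\qquad e_t=a_i .$$

The attribute $a_i$ is not rare in $S_{j+1}$. If $i\le m$, this holds because $i\notin I_{j+1}$. If $i=m+1$, it holds because $a_i=1$ and, by (F1), $S_{j+1}$ has at least $(k+2)\theta B-(k+1)\theta B\ge\theta$ points. Therefore $U_t$ has exactly $\theta$ points.

Since $a_i$ is 1 on all of $U_t$, the function $f$ agrees there with $((a_1,b_1),\ldots,(a_{i-1},b_{i-1}),b_i)$. Each of $a_1,\ldots,a_{i-1}$ is rare in $S_j$. Those that are not in $P_t$ are therefore 0 on all of $U_t$, and they can be deleted from this list. Thus
$$\mathrm{len}_f(U_t)\le|\{\,l\le m: a_l\in P_t\,\}| .$$
Summing over $t$ and using (1),
$$\sum_{t=1}^R\mathrm{len}_f(U_t)\le mR/r .$$
So some $t^*$ has $\mathrm{len}_f(U_{t^*})\le m/r$. This proves the Claim.

*Repeating the shortening.* Put $\theta_0=\theta$ and $\theta_{i+1}=c\theta_i^2$. Then $c\theta_L=(c\theta)^{2^L}$, so $S$ has at least $\theta_L$ points, and we ignore all later ones. Pass these points through $L$ selectors in series, taken from the families of the Claim with parameters $\theta_{L-1},\theta_{L-2},\ldots,\theta_0$ in this order. There are at most $H$ such compositions, and each runs within the stated time.

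By $L$ applications of the Claim, one composition keeps a sequence $U$ of exactly $\theta$ points with $\mathrm{len}_f(U)\le k/r^L<1$. Hence $f$ is constant on $U$. □

## 4 Selectors for Terms of Any Size

Theorem 1 applied directly to all $3^n$ terms does not give subexponential time, so we first reduce the size of the terms. The next lemma is an online form of the argument in [Bs96], which repeatedly fixes a variable that occurs in many large terms.

**Lemma 3:** Let $1\le w\le n$ and $s,\theta\ge1$ be integers. Put $\rho=\lfloor(2n/w)\ln s\rfloor+1$ and $M=(2n+1)^2+1$. There is an explicit family of at most $M^\rho$ selectors with the following property. For every $n$-decision list $f$ of length at most $s$ and every sequence of $\theta M^\rho$ points, some selector keeps exactly $\theta$ points, and on them $f$ agrees with a $w$-decision list of length at most $s$. Each selector runs in time polynomial in $\theta M^\rho$.

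Combined with Lemma 1, this gives a tradeoff between queries and time.

**Theorem 3:** For all constants $0<\alpha\le1/2$ and $\epsilon>0$, $n$-decision lists of length $s=n^{O(1)}$ are exactly learnable from $2^{O(n^\alpha\log^2n)}$ equivalence queries in time
$$2^{O(n^{2-3\alpha+\epsilon})} .$$

For $\alpha>1/3$ and small enough $\epsilon$, this time is subexponential.

**Proof:** Take $w=\lceil n^{1-\alpha}\rceil$, and let $A$ be the set of terms with at most $w$ literals. Then $\rho=O(n^\alpha\log n)$ and $\log N=O(n^{1-\alpha}\log n)$.

In Lemma 1 take $k=s$, $K=2^{\lceil n^\alpha\rceil}$, and a constant $L$ so large that $r=O(n^{\epsilon/2})$. Then
$$R=O(n^{1-2\alpha+\epsilon/2}\log n),\qquad \log H=O(n^{2-3\alpha+\epsilon}).$$
Put $\theta=\lfloor\log(2HM^\rho)\rfloor+1$.

Compose each selector of Lemma 3, taken with parameter $(c\theta)^{2^L}$, with each selector of Lemma 1. The resulting family has at most $HM^\rho$ members. It satisfies the hypothesis of Lemma 2 with
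$$Q=M^\rho(c\theta)^{2^L}=2^{O(n^\alpha\log^2n)} .$$
The time is polynomial in $H$, $N$ and $Q$. This is within the stated bound because $\alpha\le1-\alpha\le2-3\alpha$. □

**Proof of Lemma 3:** Call a term *wide on $S$* if none of its literals is 0 on all of $S$, and more than $w$ of its literals are nonconstant on $S$. A term that is not wide on $S$ agrees on $S$ with the constant 0 or with a term of at most $w$ literals. It is also not wide on any subsequence of $S$.

We describe one step. For any $\theta$, the step reduces a sequence $S_0$ of $\theta M$ points to $\theta$ points. It multiplies the number of wide terms of $f$ by at most $1-w/2n$.

Use the filter $\Phi$ with the $2n$ literals as attributes, with unit weights and $B=2n+1$. Put $S_{j+1}=\Phi(S_j)$. Here $W/B<1$, so by (F2) a literal that is rare in $S_j$ is 0 on all of $S_{j+1}$. The set of rare literals can only grow with $j$. Hence for some $j\le2n$ it is the same in $S_j$ and in $S_{j+1}$. On $S_{j+1}$, every literal is then either always 0, or 1 on at least $\theta$ points. By (F1), $S_{j+1}$ has at least $\theta M-(2n+1)\theta B=\theta$ points.

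Suppose that $m>0$ terms of $f$ are wide on $S_{j+1}$. Some literal $z$ that is nonconstant on $S_{j+1}$ occurs in at least $mw/2n$ of them. Its negation is not always 0, so $z$ is 0 on at least $\theta$ points of $S_{j+1}$. Keep the first $\theta$ of these points. On them, no term containing $z$ is wide. If $m=0$, do the same with the constant 0 in place of $z$.

The step is a selector specified by the pair $(j,z)$, and there are fewer than $M$ such pairs. Compose $\rho$ steps, with parameters $\theta M^{\rho-1},\ldots,\theta M,\theta$. For a suitable choice of the pairs, the number of terms that remain wide is at most $s(1-w/2n)^\rho<1$. □
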